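\documentclass[12pt,leqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HK}{\mathcal H_K}

\begin{document}

\title[A scalar proof for the marginal coordinate test]{A Scalar Proof of the Null Limit and Bootstrap Validity of the Fr\'echet Marginal Coordinate Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the weighted centered chi-square null limit of the marginal coordinate test of Chen, Qiu, Wang and Yu (2026), and of the consistency of its wild bootstrap. As in their theorems, the kernel is fixed, bounded and positive definite with a separable feature space, and the nuisance regression is fitted on an independent sample with error $o_P(n^{-1/2})$, where $n$ is the labeled sample size. Second moments of the residual and the multipliers suffice in place of their fourth moments. A classical Gaussian identity writes the Laplace transform of the leading term of the statistic as an average of characteristic functions of scalar sums. The weighted chi-square variable appears as the conditional variance of the summands, and both limits follow from the one-dimensional central limit theorem. No spectral truncation or tightness estimate is needed, and no limit theorem for U-statistics or random vectors is invoked. Under the original conditions on the alternatives, the argument also yields the fixed and local power results.
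\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
When the response in a regression is a distribution, a covariance matrix or a point on a sphere, inference has to work with distances between responses. \citet{chen2026} proposed the Fr\'echet marginal coordinate test (FMCT) for this setting. Given a Euclidean predictor $X=(X_1,\ldots,X_p)$ and a response $Y$ in a separable metric space, it examines
$$H_{0j}:Y\indep X_j\mid X_{-j},$$
where $X_{-j}$ collects the other coordinates. The statistic is a kernel U-statistic in the estimated residuals of $X_j$ given $X_{-j}$. Its calibration rests on their Theorem~2, which identifies the null limit as $\sum_r\zeta_r(G_r^2-1)$, and on its companion, their Theorem~3, which gives the same limit for the wild bootstrap. We take this pair as the main result of that paper and give a simpler proof of it.

The difficulty in such results is that infinitely many weights $\zeta_r$ may be nonzero. The classical argument \citep[see][Section~5.5.2]{gregory1977,serfling1980} cuts the spectral expansion of the kernel after finitely many terms and applies the multivariate central limit theorem. It then bounds the discarded part uniformly in the sample size and interchanges two limits. \citet{dehling1994} developed the corresponding bootstrap theory. Lindeberg replacement, applied to finitely many spectral coordinates, gives error bounds under stronger moment conditions \citep{huang2023,liu2026}.

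For a positive definite kernel, one may instead write the statistic as a squared Hilbert norm minus a diagonal term. The limits then follow from the central limit theorem in Hilbert space and its conditional multiplier version \citep{ledoux1991,miyazaki2025}. This is brief, but the passage to infinite dimension now lies inside the quoted theorems. The simplest self-contained treatment we know, and the closest to ours in purpose, is that of \citet{fernandez2022}. They avoid U-statistic theory and start from scalar limit theorems. Their Theorem~1 still proceeds through finite-dimensional projections, a tail condition and an interchange of limits, and the tail condition has to be verified for the statistic and for its bootstrap. The proofs of \citet{chen2026} are in a supplement that we have not seen, so our comparison is with the arguments just described.

Our approach is to project once, onto a random direction that involves all coordinates. For independent standard normal variables $G=(G_r)$ and a square summable $x$, the series $G\cdot x=\sum_rG_rx_r$ is $N(0,\|x\|^2)$. Hence
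\begin{equation}\label{eq:gauss}
e^{-s^2\|x\|^2/2}=E_G\,e^{is\,G\cdot x},\qquad s\in\mathbb R.
\end{equation}
Let $S=n^{-1/2}\sum_{k\le n}A_k$, where the $A_k$ are i.i.d.\ and centered, with uncorrelated coordinates of summable variances $\zeta_r$. Given $G$, the numbers $G\cdot A_k$ are i.i.d.\ with variance $\sum_r\zeta_rG_r^2$. The scalar central limit theorem and bounded convergence give
$$Ee^{-s^2\|S\|^2/2}=E_G\,E\big(e^{is\,G\cdot S}\mid G\big)
\longrightarrow E_G\exp\Big(-\frac{s^2}{2}\sum_r\zeta_rG_r^2\Big).$$
The right side is already the Laplace transform of the desired limit. Thus the bound $|e^{it}|\le1$ replaces the truncation, the uniform tail estimate and the interchange of limits. For the bootstrap, the only additional input is the strong law for the real variables $(G\cdot A_k)^2$.

The identity \eqref{eq:gauss} is classical. It underlies the positive definiteness of the Gaussian kernel on Hilbert space \citep{schoenberg1938} and is known in physics as the Hubbard--Stratonovich transformation. Gaussian averaging of characteristic functionals is also a familiar device in proofs of the Minlos--Sazonov theorem and in work on normal approximation over balls in Hilbert space; see \citet{yurinskii1982} and \citet{sazonov1995} for the latter subject. Test statistics have been represented as averages over a Gaussian process by \citet{szekely2009} and \citet{escanciano2024}. The feature space formulation of FMCT is taken from \citet{chen2026}. What we add is the use of these devices to obtain both limit laws directly from one scalar lemma.

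The paper makes three contributions. First, it proves the two calibration theorems together, including the effect of nuisance estimation, by an argument whose limit theorems all concern real random variables. Second, under the same kernel and nuisance conditions, it lowers their moment requirements from four to two. Third, it shows that the same identity handles the local alternatives of \citet{chen2026} under their moment and covariance conditions.

Section~\ref{sec:population} introduces the population quantities. Section~\ref{sec:test} defines the test and states the results, and Section~\ref{sec:conclusion} discusses the scope of the method. Supplement~\ref{app:main} contains the entire proof of the main result. Supplement~\ref{app:power}, which that proof does not use, treats size and power.

\section{Population formulation}
\label{sec:population}
We fix the coordinate $j$ and omit it from the notation where possible. The response takes values in a separable metric space $(\mathcal Y,d)$.

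\begin{assumption}\label{ass:negative}
The metric $d$ has negative type, so that $d(y,y')=\|\phi(y)-\phi(y')\|^2$ for a map $\phi$ into a separable Hilbert space $\mathcal H$.
\end{assumption}

The kernel acts on $\Gamma=(\phi(Y),X_{-j})\in\mathcal H\times\mathbb R^{p-1}$.

\begin{assumption}[Kernel]\label{ass:kernel}
$K$ is a fixed measurable positive definite kernel with $K(\gamma,\gamma)\le\kappa^2<\infty$ for all $\gamma$. Its reproducing kernel Hilbert space $\HK$ is separable.
\end{assumption}

From now on, norms and inner products are those of $\HK$. The feature map $\Phi(\gamma)=K(\gamma,\cdot)$ satisfies $\langle\Phi(\gamma),\Phi(\gamma')\rangle=K(\gamma,\gamma')$ and $\|\Phi(\gamma)\|\le\kappa$. It is measurable because $K$ is measurable and $\HK$ is separable. When $E|X_j|<\infty$, put
$$f(X_{-j})=E(X_j\mid X_{-j}),\qquad V=X_j-f(X_{-j}),\qquad A=V\Phi(\Gamma),\qquad \mu=EA.$$
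The population criterion of FMCT is $\|\mu\|^2$. Under $H_{0j}$ we have $E(V\mid Y,X_{-j})=0$. Since $\Phi(\Gamma)$ is a bounded function of $(Y,X_{-j})$, it follows that $H_{0j}$ implies $\mu=0$.

Let $Z=(V,\Gamma)$. When $EV^2<\infty$, the weights $\zeta_r$ are the eigenvalues, with multiplicity, of the operator on $L_2(P_Z)$ given by
$$(\mathcal T\psi)(v,\gamma)=\int vv'K(\gamma,\gamma')\,\psi(v',\gamma')\,dP_Z(v',\gamma').$$

\section{Semi-supervised inference}
\label{sec:test}
This section recalls the procedure of \citet{chen2026}. We state the null limit first, then its bootstrap counterpart, and finally the consequences for size and power.

\subsection{Test statistic}
An estimator $\widehat f$ of $f$ is fitted on an unlabeled sample $\mathcal D_1$ of size $n_1$. An independent labeled sample consists of $n=n_2$ i.i.d.\ copies $(X^{(k)},Y^{(k)})$ of $(X,Y)$, and $\Gamma_k$, $A_k$ denote the corresponding copies of $\Gamma$, $A$. With $\widehat V_k=X_j^{(k)}-\widehat f(X_{-j}^{(k)})$, the scaled statistic is
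$$W=\frac1{n-1}\sum_{1\le k\ne l\le n}\widehat V_k\widehat V_l\,K(\Gamma_k,\Gamma_l).$$
Limits are taken as $(n_1,n)\to\infty$. The nuisance error is measured by
$$\rho^2=E\big[\{\widehat f(X_{-j})-f(X_{-j})\}^2\mid\mathcal D_1\big].$$

\subsection{Null distribution}

\begin{assumption}[Nuisance error]\label{ass:rate}
$n\rho^2\to0$ in probability.
\end{assumption}

This follows from the condition of \citet{chen2026} that $\rho=O_P(a_{n_1})$ for a deterministic sequence with $\sqrt n\,a_{n_1}\to0$.

\begin{theorem}\label{thm:null}
Let $E|X_j|<\infty$ and $EV^2<\infty$, and let Assumptions~\ref{ass:negative}--\ref{ass:rate} hold. If $H_{0j}$ holds, or more generally if $\mu=0$, then
$$W\Rightarrow Q_0:=\sum_r\zeta_r(G_r^2-1),$$
with $G_1,G_2,\ldots$ independent and standard normal.
\end{theorem}

Theorem~\ref{thm:null} contains Theorem~2 of \citet{chen2026}, which also assumes that $EV^4<\infty$ and that $K$ is characteristic. The latter property matters for the alternatives that the test detects, but not for its calibration.

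\subsection{Bootstrap calibration}

\begin{assumption}[Multipliers]\label{ass:mult}
The sequence $\xi_1,\xi_2,\ldots$ is i.i.d.\ with mean zero and variance one, and is independent of both samples.
\end{assumption}

The bootstrap statistic is
$$W^*=\frac1{n-1}\sum_{1\le k\ne l\le n}\xi_k\xi_l\widehat V_k\widehat V_l\,K(\Gamma_k,\Gamma_l).$$
Write $\mathcal L^*$, $P^*$ and $E^*$ for law, probability and expectation given both samples. Let $d_{\rm BL}$ be the bounded-Lipschitz metric, defined by test functions whose supremum norm and Lipschitz constant are at most one. It metrizes weak convergence.

\begin{theorem}\label{thm:boot}
Under the conditions of Theorem~\ref{thm:null} and Assumption~\ref{ass:mult},
$$d_{\rm BL}\big(\mathcal L^*(W^*),\mathcal L(Q_0)\big)\xrightarrow{P}0.$$
\end{theorem}

This contains Theorem~3 of \citet{chen2026}, where $E\xi_1^4<\infty$ is assumed as well. From $B$ conditionally independent draws $W^{(1)},\ldots,W^{(B)}$ of $W^*$, the test forms the p-value $\widehat p=B^{-1}\sum_bI(W\le W^{(b)})$.

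\begin{corollary}\label{cor:size}
Under the conditions of Theorem~\ref{thm:boot}, if $Q_0$ has a continuous distribution and $B\to\infty$, then $P(\widehat p\le\alpha)\to\alpha$ for each $\alpha\in(0,1)$.
\end{corollary}

\subsection{Power under fixed and local alternatives}
The next two results recover Theorems~4 and~5 of \citet{chen2026}. They concern alternatives with $\mu\ne0$, and say nothing about violations of $H_{0j}$ that leave $\mu=0$.

\begin{theorem}\label{thm:fixed}
Let $E|X_j|<\infty$ and $EV^2<\infty$, let Assumptions~\ref{ass:negative}, \ref{ass:kernel} and~\ref{ass:mult} hold, and let $\rho\to0$ in probability. If $\mu\ne0$, then $\widehat p\to0$ in probability for every sequence $B\ge1$.
\end{theorem}

For local alternatives, the law of $(X,Y)$ depends on $n$, and $f$, $V$, $A$ and $\rho$ are defined under the $n$th law. Denote the mean and covariance operator of $A$ by $\mu_n$ and $\Sigma_n$.

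\begin{assumption}[Local drift]\label{ass:local}
There are $\varrho_n\downarrow0$ and a nonzero $h\in\HK$ with $\mu_n=\varrho_nh+o(\varrho_n)$. Moreover, $\sup_nE\|A-\mu_n\|^4<\infty$, and $\Sigma_n$ has a trace-class limit $\Sigma$ in trace norm.
\end{assumption}

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{ass:negative}--\ref{ass:local} hold along the sequence of laws, with $E\xi_1^4<\infty$ and $B\to\infty$. For $\mathbb G\sim N(0,\Sigma)$, put $Q_\tau=\|\mathbb G+\tau h\|^2-\tr\Sigma$. Fix $\alpha\in(0,1)$, and suppose that $Q_0$ has a unique $(1-\alpha)$-quantile $q$ and no atom at $q$.
\begin{enumerate}
\item If $\sqrt n\varrho_n\to\tau\in[0,\infty)$, then $P(\widehat p\le\alpha)\to P(Q_\tau>q)$. For $\tau=0$ this limit is $\alpha$.
\item If $\sqrt n\varrho_n\to\infty$, then $P(\widehat p\le\alpha)\to1$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}
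Up to centering, the null limit of FMCT is the conditional variance of a single Gaussian projection of the feature vector $A$. This observation reduces the null limit and bootstrap validity to the scalar central limit theorem and the strong law. The reduction uses positive definiteness of $K$ and finiteness of $E\|A\|^2$, both of which the original assumptions supply. It gives no rate of convergence and does not cover indefinite kernels, for which the spectral arguments cited in Section~\ref{sec:intro} remain available. As in the original theorems, the kernel is prespecified, so a bandwidth chosen from the labeled sample is not treated.

\appendix
\renewcommand{\appendixname}{Supplement}

\section{Proof of Theorems \ref{thm:null} and \ref{thm:boot}}
\label{app:main}
Besides basic integration theory and Slutsky's lemma, we use the spectral theorem for compact self-adjoint operators and three textbook facts about real random variables \citep{feller1971}.
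\begin{itemize}
\item Averages of i.i.d.\ integrable variables converge almost surely to their mean.
\item A series of independent centered variables with summable variances converges almost surely and in $L_2$.
\item If $T_n,T\ge0$ and $Ee^{-tT_n}\to Ee^{-tT}$ for all $t>0$, then $T_n\Rightarrow T$.
\end{itemize}
We need the scalar central limit theorem in the following standard form, and include its proof.

\begin{lemma}\label{lem:clt}
Let $\eta_1,\eta_2,\ldots$ be i.i.d.\ real variables with mean zero and variance $v\in[0,\infty)$. Let $b_1,b_2,\ldots$ be real numbers with $n^{-1}\sum_{k\le n}b_k^2\to\beta<\infty$. Then, for every real $s$,
$$E\exp\Big(\frac{is}{\sqrt n}\sum_{k\le n}b_k\eta_k\Big)\longrightarrow e^{-s^2v\beta/2}.$$
\end{lemma}

\begin{proof}
Convergence of the averages gives $b_n^2/n\to0$. Hence $u_k=sb_k/\sqrt n$ satisfies $\max_{k\le n}|u_k|\to0$, while $\sum_{k\le n}u_k^2\to s^2\beta$. We have $Ee^{iu\eta_1}=e^{-vu^2/2}+o(u^2)$ as $u\to0$. Since all factors below have modulus at most one,
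\[
\Big|\prod_{k\le n}Ee^{iu_k\eta_1}-\prod_{k\le n}e^{-vu_k^2/2}\Big|
\le\sum_{k\le n}\big|Ee^{iu_k\eta_1}-e^{-vu_k^2/2}\big|
=o(1)\sum_{k\le n}u_k^2\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:null} and~\ref{thm:boot}]
We may take the labeled observations to be the first $n$ terms of one infinite i.i.d.\ sequence.

\medskip\noindent\emph{Step 1: the weights.}
The operator $\Sigma=E(A\otimes A)$ is positive with trace $E\|A\|^2\le\kappa^2EV^2<\infty$, so it has an orthonormal eigenbasis. Define $R:\HK\to L_2(P_Z)$ by $Rx=\langle x,A\rangle$. Then $R^*\psi=E\{\psi(Z)A\}$, so $R^*R=\Sigma$ and $RR^*=\mathcal T$. These two operators therefore have the same nonzero eigenvalues, with the same multiplicities. Zero eigenvalues do not affect $Q_0$, so we let $\zeta_r$ denote the eigenvalues of $\Sigma$. As $\mu=0$, the coordinates $a_r$ of $A$ in the eigenbasis satisfy
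\begin{equation}\label{eq:orth}
Ea_r=0,\qquad Ea_ra_t=\zeta_rI(r=t),\qquad \sum_r\zeta_r=E\|A\|^2<\infty.
\end{equation}

\medskip\noindent\emph{Step 2: the Gaussian projection.}
Take $G=(G_r)$ i.i.d.\ standard normal, independent of everything else. For $x\in\HK$ with coordinates $x_r$, let $G\cdot x=\sum_rG_rx_r$, with value zero if the series diverges. This is jointly measurable in $(G,x)$. For each $x$ the series converges almost surely to a $N(0,\|x\|^2)$ variable, which gives \eqref{eq:gauss}. Put
$$U_k=G\cdot A_k,\qquad \sigma_G^2=\sum_r\zeta_rG_r^2.$$
For almost every $G$, we have $\sigma_G^2<\infty$ by \eqref{eq:orth}, and $\sum_rG_ra_r$ converges almost surely by Fubini's theorem. Fix such a $G$. By \eqref{eq:orth}, the terms $G_ra_r$ are centered and orthogonal with variances summing to $\sigma_G^2$, so the series also converges in $L_2$. Thus
\begin{equation}\label{eq:key}
\text{given $G$, the $U_k$ are i.i.d.\ with mean $0$ and variance $\sigma_G^2$.}
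\end{equation}

\medskip\noindent\emph{Step 3: the two limits.}
Let $S=n^{-1/2}\sum_{k\le n}A_k$ and $S^*=n^{-1/2}\sum_{k\le n}\xi_kA_k$. Given $G$, apply Lemma~\ref{lem:clt} with $\eta_k=U_k$ and $b_k=1$. With \eqref{eq:gauss}, Fubini's theorem and bounded convergence, this gives
$$Ee^{-s^2\|S\|^2/2}
=E_G\,E\Big\{\exp\Big(\frac{is}{\sqrt n}\sum_{k\le n}U_k\Big)\Bigm|G\Big\}
\longrightarrow E_G\,e^{-s^2\sigma_G^2/2}.$$

Next, \eqref{eq:key} and the strong law give $n^{-1}\sum_{k\le n}U_k^2\to\sigma_G^2$ almost surely. By Fubini's theorem, for almost every data sequence this holds for almost every $G$. Fix such a data sequence; the choice does not involve $s$. Given $G$, apply Lemma~\ref{lem:clt} with $\eta_k=\xi_k$ and $b_k=U_k$. In the same way,
$$E^*e^{-s^2\|S^*\|^2/2}
=E_G\,E_\xi\exp\Big(\frac{is}{\sqrt n}\sum_{k\le n}U_k\xi_k\Big)
\longrightarrow E_G\,e^{-s^2\sigma_G^2/2}.$$
Both displays state convergence of Laplace transforms at $t=s^2/2$. Therefore
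\begin{equation}\label{eq:oracle}
\|S\|^2\Rightarrow\sigma_G^2,\qquad
\mathcal L^*(\|S^*\|^2)\Rightarrow\mathcal L(\sigma_G^2)\quad\text{almost surely}.
\end{equation}

\medskip\noindent\emph{Step 4: the diagonal and the estimated residuals.}
We treat both statistics at once. Let $(w_k,W^w,S^w)$ stand for either $(1,W,S)$ or $(\xi_k,W^*,S^*)$, and work under the joint law of the samples and multipliers. With $\widehat A_k=\widehat V_k\Phi(\Gamma_k)$, expanding the square gives
\begin{equation}\label{eq:square}
\frac{n-1}{n}\,W^w
=\Big\|\frac1{\sqrt n}\sum_{k\le n}w_k\widehat A_k\Big\|^2-\frac1n\sum_{k\le n}w_k^2\|\widehat A_k\|^2
=:L^2-M^2,
\end{equation}
where $L,M\ge0$. Define $M_0,\Delta\ge0$ by
$$M_0^2=\frac1n\sum_{k\le n}w_k^2\|A_k\|^2,\qquad \Delta^2=\sum_{k\le n}w_k^2\|\widehat A_k-A_k\|^2.$$
The triangle and Cauchy--Schwarz inequalities, and independence of the samples and multipliers, give
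\begin{equation}\label{eq:error}
\big|L-\|S^w\|\big|\le\Delta,\qquad |M-M_0|\le\frac{\Delta}{\sqrt n},\qquad
E(\Delta^2\mid\mathcal D_1)\le\kappa^2n\rho^2.
\end{equation}
By Assumption~\ref{ass:rate}, $P(\Delta^2>\varepsilon)\le E\min(1,\kappa^2n\rho^2/\varepsilon)\to0$ for each $\varepsilon>0$. Also $M_0^2\to\tr\Sigma$ by the strong law, and $\|S^w\|=O_P(1)$ by \eqref{eq:oracle}. Hence
\begin{equation}\label{eq:expansion}
W^w=\|S^w\|^2-\tr\Sigma+\delta^w,\qquad \delta^w\xrightarrow{P}0.
\end{equation}
Since $\sigma_G^2-\tr\Sigma=Q_0$, Theorem~\ref{thm:null} follows from \eqref{eq:oracle} and Slutsky's lemma. For $w_k=\xi_k$,
$$E\,d_{\rm BL}\big(\mathcal L^*(W^*),\mathcal L^*(\|S^*\|^2-\tr\Sigma)\big)\le E\min(2,|\delta^w|)\longrightarrow0,$$
and Theorem~\ref{thm:boot} follows from the second part of \eqref{eq:oracle}.
\end{proof}

\section{Proofs for size and power}
\label{app:power}
Note that \eqref{eq:square} and \eqref{eq:error} do not use $\mu=0$. The first two proofs below are routine consequences of Supplement~\ref{app:main}.

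\begin{proof}[Proof of Corollary~\ref{cor:size}]
Let $F$ be the distribution function of $Q_0$. Weak convergence to a continuous law is uniform over half-lines, so Theorem~\ref{thm:boot} gives $\sup_x|P^*(W^*\ge x)-1+F(x)|\to0$ in probability. Given the data, $\widehat p$ has mean $P^*(W^*\ge W)$ and variance at most $1/(4B)$. Thus
\begin{equation}\label{eq:pvalue}
\widehat p=1-F(W)+o_P(1).
\end{equation}
By Theorem~\ref{thm:null}, $\widehat p\Rightarrow1-F(Q_0)$, which is uniform on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By \eqref{eq:error}, $\Delta/\sqrt n=o_P(1)$ and $M=O_P(1)$. Both $E\|S/\sqrt n-\mu\|^2$ and $E\|S^*/\sqrt n\|^2$ are at most $E\|A\|^2/n$. So \eqref{eq:square} gives $W/n\to\|\mu\|^2>0$ and $W^*/n\to0$ in probability. Hence $E\widehat p=P(W\le W^*)\to0$.
\end{proof}

For local alternatives, we repeat Step~3 with a triangular array. We write $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm.

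\begin{lemma}\label{lem:array}
Let $\mathbb G\sim N(0,\Sigma)$ in $\HK$, and let $m_n\to m$ be nonrandom elements of $\HK$. For each $n$, let $\Psi_1,\ldots,\Psi_n$ be independent centered elements of $\HK$, and put $C_n=\sum_kE(\Psi_k\otimes\Psi_k)$. If
$$\tr C_n\to\tr\Sigma,\qquad\|C_n-\Sigma\|_{\rm HS}\to0,\qquad\sum_kE\|\Psi_k\|^3\to0,$$
then $\|m_n+\sum_k\Psi_k\|^2\Rightarrow\|m+\mathbb G\|^2$.
\end{lemma}

\begin{proof}
Define $G\cdot x$ and $\sigma_G^2$ in an eigenbasis of $\Sigma$, as in Step~2. Given $G$, the variable $G\cdot\mathbb G$ is $N(0,\sigma_G^2)$. For fixed $x$ and $y$, the Gaussian moment formulas read
$$E_G\{(G\cdot x)(G\cdot y)\}=\langle x,y\rangle,\qquad
E_G\{(G\cdot x)^2(G\cdot y)^2\}=\|x\|^2\|y\|^2+2\langle x,y\rangle^2.$$
Averaging the first over two independent copies of $\Psi_k$ gives $E_G[\{E(G\cdot\Psi_k\mid G)\}^2]=\|E\Psi_k\|^2=0$. So $G\cdot\Psi_k$ is centered given $G$; call its conditional variance $v_k$. Averaging the second over independent centered $x$ and $y$ with covariances $C$ and $C'$ gives $\tr C\tr C'+2\tr(CC')$. Apply this to independent copies of each pair from $\Psi_1,\ldots,\Psi_n,\mathbb G$, repetitions included, to obtain
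$$E_G\Big(\sum_kv_k-\sigma_G^2\Big)^2=\{\tr(C_n-\Sigma)\}^2+2\|C_n-\Sigma\|_{\rm HS}^2\longrightarrow0.$$
A centered real variable $\eta$ of variance $v$ satisfies $|Ee^{is\eta}-e^{-s^2v/2}|\le|s|^3E|\eta|^3$. This follows by expanding both characteristic functions to second order and using $v^{3/2}\le E|\eta|^3$. Comparing products as in Lemma~\ref{lem:clt}, we get
$$E_G\Big|E\big(e^{is\sum_kG\cdot\Psi_k}\mid G\big)-e^{-s^2\sum_kv_k/2}\Big|
\le|s|^3\sum_kE|G\cdot\Psi_k|^3\le2|s|^3\sum_kE\|\Psi_k\|^3\to0.$$
Finally, $G\cdot m_n\to G\cdot m$ in $L_2$. Using \eqref{eq:gauss} at both ends,
$$Ee^{-s^2\|m_n+\sum_k\Psi_k\|^2/2}\longrightarrow E_G\,e^{is\,G\cdot m-s^2\sigma_G^2/2}=Ee^{-s^2\|m+\mathbb G\|^2/2}.$$
Convergence of these Laplace transforms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Assumption~\ref{ass:local}, $E\|A\|^4$ is bounded and $E(A\otimes A)=\Sigma_n+\mu_n\otimes\mu_n\to\Sigma$ in trace norm. Since $\|A\otimes A\|_{\rm HS}=\|A\|^2$, the inequalities of Chebyshev and Markov give, for either choice of $w_k$,
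$$M_0^2\xrightarrow{P}\tr\Sigma,\qquad
\Big\|\frac1n\sum_kA_k\otimes A_k-\Sigma\Big\|_{\rm HS}\xrightarrow{P}0,\qquad
n^{-3/2}\sum_k\|A_k\|^3\xrightarrow{P}0.$$
Place the samples for all $n$ on one probability space. Every subsequence has a further subsequence along which these limits, with $w_k=1$, hold almost surely. Along it, Lemma~\ref{lem:array} applies given the data, with $\Psi_k=\xi_kA_k/\sqrt n$ and $m_n=0$. Hence $d_{\rm BL}(\mathcal L^*(\|S^*\|^2),\mathcal L(\|\mathbb G\|^2))\to0$ in probability. The expansion \eqref{eq:expansion} needs only $\Delta=o_P(1)$, $M_0^2=\tr\Sigma+o_P(1)$ and $\|S^w\|=O_P(1)$. The conclusion of Theorem~\ref{thm:boot} therefore holds here too.

Because $Q_0$ has no atom at $q$, we have $\Sigma\ne0$; say $\zeta_1>0$. Then $Q_\tau$ is distributed as $(\sqrt{\zeta_1}G_1+\tau h_1)^2$ plus an independent variable, so its law is continuous for every $\tau$. In particular, the proof of \eqref{eq:pvalue} applies.

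If $\sqrt n\varrho_n\to\tau<\infty$, use Lemma~\ref{lem:array} with $\Psi_k=(A_k-\mu_n)/\sqrt n$ and $m_n=\sqrt n\mu_n\to\tau h$. With \eqref{eq:expansion}, this gives $W\Rightarrow Q_\tau$, and so $\widehat p\Rightarrow1-F(Q_\tau)$. By uniqueness of the quantile, $F(x)=1-\alpha$ only at $x=q$, and $P(Q_\tau=q)=0$. Thus $P(\widehat p\le\alpha)\to P(Q_\tau>q)$, which equals $\alpha$ when $\tau=0$.

If $\sqrt n\varrho_n\to\infty$, then $\sqrt n\|\mu_n\|\to\infty$, while $E\|S-\sqrt n\mu_n\|^2=\tr\Sigma_n$ stays bounded. So $\|S\|\to\infty$ in probability. By \eqref{eq:square} and \eqref{eq:error}, $W\to\infty$ in probability, and \eqref{eq:pvalue} gives $\widehat p\to0$ in probability.
\end{proof}

\end{document}
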